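# Sharp Fast-Sampling Laws for the Least Feedthrough in Sampled-Data Passivation of Minimum-Phase Plants with Relative Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthesis conditions of Spin and Donkers for passive sampled-data control require a direct feedthrough at the port. In this paper, we will determine how small an added feedthrough $\varepsilon I$ can be as the sampling time $h$ tends to zero. We consider linear plants of relative degree one with a symmetric positive definite high-frequency gain, whose zeros are stable or semisimple at the origin, and a zero-order-hold control that acts at the port. In continuous time, these plants can be passivated without feedthrough. For one-ports under state feedback, we will show that the least feedthrough is either zero for all small $h$, or asymptotic to an explicit positive constant times $h^2$, $h^3$, $h^{7/2}$ or $h^4$. All five cases occur. The lower bounds hold for every causal controller, and static linear feedback attains them asymptotically. For multiports, we will find the coefficient of $h^2$ under state feedback and, if all zeros are stable, under linear feedback from the sampled port output. The latter coefficient vanishes only if the plant is already passive.

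## 1 Introduction

Feedback passivation is well understood in continuous time. A linear plant with a symmetric positive definite high-frequency gain can be passivated by state feedback if it is weakly minimum phase (Kokotović & Sussmann 1989, Byrnes et al. 1991), and by output feedback if it is minimum phase (Fradkov 2003). The closed-loop passivity indices can also be optimized numerically (Su et al. 2019). In a sampled-data control system (SDCS), however, the environment acts in continuous time and can exploit the fact that the control is frozen between samples.

Much of the literature on passivity under sampling concerns a discrete-time port. The loss of passivity under discretization is bounded in (Oishi 2010, Xu et al. 2018), and feedback passivation is recovered in (Mattioni et al. 2021) by holding the port input and redefining the output. For a continuous-time port, Colgate & Schenkel (1997) found the physical damping that a haptic device needs for a given controller, see also (Roberts et al. 2024). The feedthrough that a given SDCS needs is essentially the positive-realness gap index of Hagiwara & Mugiuda (2004).

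Spin & Donkers (2023) reduce the synthesis of passive SDCSs to one linear matrix inequality (LMI). It requires a feedthrough with a positive definite symmetric part, and a small parameter $\varepsilon$ is inserted in their teleoperation example for this reason. This raises the question whether the feedthrough is needed only by the method or by every sampled-data controller, and, in the latter case, how much is needed.

In this paper, we will answer this question for $h\to0$, for a zero-order hold (ZOH) acting at the port and for the plants in Assumption 2.1. For a one-port with impedance $Z(s)=ms+d+g/s+\cdots$ that is not already passive, the answer under state feedback is as follows.

| Plant | Least feedthrough as $h\to0$ |
|---|---|
| $d>0$ | $0$ for all small $h$ |
| $d<0$ | $\sim \lvert d\rvert\, h^2/(\kappa_2m^2)$ |
| $d=0,\ g<0$ | $\sim \lvert g\rvert\, h^3/(\kappa_3m^2)$ |
| $d=0,\ g=0$ | $\sim \sigma\, h^{7/2}/(\sqrt{1440\kappa_3}\,m^2)$ |
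| $d=0,\ g>0$ | $\sim c_4\,h^4/m^2$ |

Here, $\kappa_2\approx5.513$ and $\kappa_3\approx14.354$ are universal, $\sigma$ is an $\mathcal H_2$-norm, and $c_4$ is determined by the frequency response. In contrast to the sampled-data results above, these laws are optimal over all controllers, including nonlinear and time-varying ones. To our knowledge, neither the exponents nor the constants were known. We will also treat multiports and output feedback at order $h^2$. The lower bounds build on the idea of Colgate & Schenkel (1997) of searching for a worst-case intersample motion.

**Nomenclature.** We write $\mathrm{He}\,X=(X+X^*)/2$, and $|x|$ for the Euclidean norm. For a signal $x$, we let $x_k=x(t_k)$, with $t_k=kh$, and $[\![x]\!]=x_{k+1}-x_k$. A plain $\int$ is taken over $\tau\in[0,1]$, and $\int\cdot\,\mathrm dt$ over $[t_k,t_{k+1}]$. The Sobolev spaces on $(0,1)$ are $H^1$ and $H^2$, with norms $\|\cdot\|_1$ and $\|\cdot\|$. The positive constants $\delta$ (small) and $R$ (large) do not depend on $h$ and may change from line to line.

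## 2 Plant and Problem Formulation

We consider the square plant

$$\dot x=Ax+B(w+u),\qquad v=Cx,\qquad z=v+\varepsilon w,\tag{1}$$

with $\varepsilon\geqslant0$ and $u(t)=u_k$ on $(t_k,t_{k+1}]$. In mechanical terms, $w$ is the force of the operator, $v$ is a velocity, and $\varepsilon$ represents a series damper with coefficient $1/\varepsilon$. Let $G(s)=C(sI-A)^{-1}B$.

**Assumption 2.1.** The triple $(A,B,C)$ is minimal and $CB=(CB)^\top\succ0$. The eigenvalues of the zero dynamics have negative real parts, except possibly for a semisimple eigenvalue at the origin.

A zero at the origin is allowed because it occurs whenever a spring acts on a mass with velocity output. With $M=(CB)^{-1}$, the plant has the normal form

$$M\dot v=-Dv-C_0\eta+w+u,\qquad \dot\eta=A_0\eta+B_0v,\tag{2}$$

in which $(A_0,B_0)$ is controllable and $A_0=\mathrm{diag}(0,A_s)$ with $A_s$ Hurwitz. The term *block diagonal* will refer to this partitioning, and $\eta^s$ and $B_s$ denote the second blocks of $\eta$ and $B_0$. We have

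$$Z(s):=G(s)^{-1}=sM+D+C_0(sI-A_0)^{-1}B_0,\qquad CAB=-M^{-1}DM^{-1}.$$

We fix a block diagonal $P_1\succ0$ with $\eta^\top P_1A_0\eta=-|\eta^s|^2$. The continuous-time feedback $u=(C_0-B_0^\top P_1)\eta+(D-I)v$ passivates (2) with $\varepsilon=0$, so any need for feedthrough is caused by sampling.

**Definition 2.1.** The SDCS is *$\varepsilon$-passive* if, starting from rest, $\int_0^Tw^\top z\,\mathrm dt\geqslant0$ for all $T\geqslant0$ and all locally square integrable $w$. The infimum of the $\varepsilon\geqslant0$ for which this can be achieved is denoted by

- $\varepsilon_{\rm c}(h)$, if $u_k$ may be any deterministic function of $x|_{[0,t_k]}$;
- $\varepsilon_{\rm s}(h)$, if $u_k$ is a fixed linear function of $x_k$ and the SDCS must be globally exponentially stable (GES);
- $\varepsilon_{\rm o}(h)$, if $u_k$ is generated from the samples $v_k$ by a linear time-invariant discrete-time controller and the SDCS must be GES.

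A statement about $\varepsilon_*(h)$ will mean that it holds for both $\varepsilon_{\rm c}(h)$ and $\varepsilon_{\rm s}(h)$, and hence for every controller class in between. The LMI of Spin & Donkers (2023) certifies $\varepsilon$-passivity of (1), so it is infeasible for $\varepsilon<\varepsilon_{\rm c}(h)$.

Finally, let $\theta\approx1.17404$ be the solution of

$$\theta\cot\theta=\cos^22\theta,\qquad \pi/4<\theta<\pi/2.\tag{3}$$

It exists and is unique, since the left side decreases to zero and the right side increases from zero. The universal constants are $\kappa_2=4\theta^2$ and $\kappa_3=36\sqrt3-48$.

## 3 Least Feedthrough for Passive SDCSs

In this section, we will first study the energy balance over one sampling interval. We will then derive the second-order law for multiports, the higher-order laws for one-ports, and the law for output feedback.

### 3.1 Energy Balance over One Interval

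Let $J_k=\int w^\top z\,\mathrm dt$, and let $E(t)$ be the supply up to time $t$ minus $\frac12v(t)^\top Mv(t)$. On the $k$-th interval, we use

$$q(\tau)=\int_{t_k}^{t_k+h\tau}v\,\mathrm dt,\qquad\Delta=q(1),\qquad p=hv,\qquad\gamma=\varepsilon/h^3 .$$

Whatever $u_k$ is, every $q\in H^2$ with $q(0)=0$ and $q'(0)=p_k$ is produced by some $w$. We can therefore construct an input by choosing $q$ on each interval after seeing $u_k$. Regarding $\eta$ as a function of $\tau$, we obtain from (2) that

$$\eta(\tau)=\eta_k+B_0q(\tau)+h\int_0^\tau A_0\eta,\tag{4}$$

$$[\![E]\!]=\int q'^\top\big(h^{-1}Dq'+C_0\eta-u_k\big)+\gamma\int\big|Mq''+hDq'+h^2(C_0\eta-u_k)\big|^2.\tag{5}$$

The next lemma is the origin of $\kappa_2$ and $\kappa_3$. Its inequalities will give the controllers, and its equality cases will give the worst-case motions.

**Lemma 3.1.** *Let $\beta_2=\kappa_2/\sin^2\theta$, $\alpha_2=2\theta\cot2\theta$ and $\beta_3=12(\sqrt3-1)$.*

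*(a) Every scalar $\psi\in H^1$ satisfies*

$$\int(\psi'^2-\kappa_2\psi^2)+\beta_2\psi(0)\int\psi\ \geqslant\ \alpha_2\big(\psi(1)^2-\psi(0)^2\big).$$

*Equality holds for two smooth functions $\psi_\pm$ with $\psi_\pm(0)=1$, $\psi_\pm(1)=\pm1$ and $\pm\int\psi_\pm>0$.*

*(b) Let $q\in H^2$ be scalar with $q(0)=0$. Write $\Delta=q(1)$, $p_0=q'(0)$, $p_1=q'(1)$ and $b=\int q-\Delta/2+(p_1-p_0)/12$. Then*

$$\int q''^2-\tfrac12\kappa_3\Delta^2+\beta_3p_0\Delta\ \geqslant\ -2\sqrt3\,(p_1^2-p_0^2)+720\,b^2 .$$

*Equality holds for two cubics $q_\pm$ with $p_0=1$, $p_1=\pm1$, $b=0$ and $\pm\Delta>0$.*

**Proof.** (a) Write $\psi(0)=s_1-s_2$, $\psi(1)=s_1+s_2$ and $\mathsf t=\tan\theta$. Since $\kappa_2<\pi^2$, the functional $\int(\psi'^2-\kappa_2\psi^2+f\psi)$, with $f\in\mathbb R$, is strictly convex for fixed boundary values. Its minimizer is

$$\psi=\frac f{2\kappa_2}+\Big(s_1-\frac f{2\kappa_2}\Big)\frac{\cos(\theta(2\tau-1))}{\cos\theta}+s_2\frac{\sin(\theta(2\tau-1))}{\sin\theta},$$

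and its minimum is

$$-4\theta\mathsf t s_1^2+\frac{4\theta}{\mathsf t}s_2^2+\frac{\mathsf t}{\theta}fs_1-\frac{\mathsf t-\theta}{16\theta^3}f^2 .$$

Equation (3) is equivalent to $\mathsf t-\theta=4\sin^3\theta\cos\theta$. For $f=\beta_2(s_1-s_2)$, the minimum therefore equals $4\theta(\mathsf t^{-1}-\mathsf t)s_1s_2$, which is the stated right side. The minimizers for $(s_1,s_2)=(1,0)$ and $(0,-1)$ have the means $-(\mathsf t/\theta)\cos2\theta>0$ and $-\sin(2\theta)/\theta<0$, respectively.

(b) Split $q$ into its cubic Hermite interpolant and a remainder $q_b$, which vanishes with its derivative at both ends. Then $\int q_b=b$, and integration by parts gives

$$\int q''^2=(p_1-p_0)^2+12\big(\Delta-\tfrac12(p_0+p_1)\big)^2+\int q_b''^2 .$$

Hence, the left side of the inequality plus $2\sqrt3(p_1^2-p_0^2)$ equals

$$\big((\sqrt3-1)(3\Delta-p_0)-(\sqrt3+1)p_1\big)^2+\int q_b''^2 .$$

The function $\chi=30\tau^2(1-\tau)^2$ satisfies $\int\chi=1$, $\int\chi''^2=720$ and $\int q_b''\chi''=720b$. The Cauchy–Schwarz inequality thus gives $\int q_b''^2\geqslant720b^2$. The cubics $q_\pm$ are those for which the square vanishes. $\square$

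A large control increases the dissipation $\varepsilon|w|^2$ along a prescribed motion. The next lemma shows that a passivating controller cannot exploit this.

**Lemma 3.2.** *Let $\Gamma=1/h$, or let $\Gamma=1$ and $D=0$. For every $R_0>0$ there is a $U$ such that the following holds for all small $h$ and all $\gamma\leqslant R_0\Gamma$. If a causal controller renders the SDCS $\varepsilon$-passive, and a trajectory from rest has $|p_k|\leqslant R_0$, $|\eta_k|\leqslant R_0$ and $E_k\leqslant R_0\Gamma$, then $|u_k|\leqslant U\Gamma$.*

**Proof.** Continue the trajectory with the cubic $q$ that has $\Delta=\delta u_k/\Gamma$ and $q'(1)=0$. Since $v_{k+1}=0$, passivity, (4) and (5) give

$$0\leqslant E_{k+1}\leqslant R\Gamma+\big(R\delta^2-\delta+R\Gamma^2h^4\big)|u_k|^2/\Gamma,$$

where $R$ does not depend on $\delta$. Take $\delta=1/(2R)$ and use $\Gamma^2h^4\to0$. $\square$

To prove a lower bound, we will assume $\varepsilon$-passivity and construct a motion that ends with $v=0$ and $E<0$. This also excludes all smaller $\varepsilon$. In the motions used for state feedback, $\|q\|$ and $\eta$ stay bounded whatever the controls are. As long as $|u_k|\leqslant U\Gamma$, the quantity $E/\Gamma$ consists of leading terms, whose sum is bounded above independently of $U$, and a remainder that tends to zero with $h$. We can thus choose first $R_0$, then $U$, and then $h$. Lemma 3.2 shows by induction on $k$ that $u_k=O(\Gamma)$ along the whole motion, and we will use this without repeating the argument.

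A *switching motion* starts at rest and lasts $N+2$ intervals, with $N$ independent of $h$. In the first interval, a cubic with $\Delta=0$ brings $p$ to a prescribed value. Each of the $N$ middle intervals either keeps or reverses $p$. In the last interval, a cubic with $\Delta=0$ returns $p$ to zero.

For the upper bounds, we take a block diagonal $P\succ0$ and the feedback

$$u_k=L\eta_k-f_k,\qquad L=C_0-B_0^\top P,\tag{6}$$

where $f_k$ is linear in $(v_k,\eta_k^s)$. We also define

$$r=Dv+L(\eta-\eta_k)+f_k,\qquad W=\tfrac12v^\top Mv+\tfrac12\eta^\top P\eta+2\varepsilon v^\top MB_0^\top P\eta .$$

**Lemma 3.3.** *Under (6), it holds that*

$$J_k-[\![W]\!]\geqslant\int\big(v^\top r-\eta^\top PA_0\eta+\varepsilon|M\dot v|^2\big)\mathrm dt+2\varepsilon\int\big(\dot v^\top Mr-v^\top MB_0^\top P\dot\eta\big)\mathrm dt.\tag{7}$$

*Moreover, the SDCS is $\varepsilon$-passive and GES if there are a positive definite quadratic form $V(x)$ and a number $\delta_h>0$ such that, for all $x_k$ and $w$,*

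$$J_k-[\![V]\!]\geqslant\delta_h\Big(\int|v|^2\mathrm dt+|\eta_k^s|^2\Big).\tag{8}$$

**Proof.** We have $w=M\dot v+r+B_0^\top P\eta$, and hence $|w|^2\geqslant|M\dot v|^2+2\dot v^\top M(r+B_0^\top P\eta)$. Substituting both relations in $J_k$ and integrating by parts gives (7).

Passivity follows by setting $w=0$ after time $T$ and summing (8). Now let $w=0$ and suppose that $[\![V]\!]=0$. Then $v\equiv0$ on the interval and $\eta_k^s=0$, so that $r=0$ and $B_0^\top P\eta_k=0$. Also $A_0^\top P\eta_k=0$, because $P$ is block diagonal. Controllability gives $\eta_k=0$. Thus $V$ decreases strictly from every nonzero state, which proves GES. $\square$

### 3.2 The Second-Order Law

Let $a$ be the largest eigenvalue of $\mathrm{He}(CAB)$ and let $c_2=\max(a,0)/\kappa_2$. For a one-port, $a=-d/m^2$.

**Theorem 3.1.** *Consider (1) under Assumption 2.1. Then*

$$\lim_{h\to0}\varepsilon_*(h)/h^2=c_2 .$$

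*If $a<0$, a static state feedback renders the SDCS $0$-passive and GES for all small $h$. If $G$ is positive real, then $\varepsilon_*(h)=0$ for all small $h$.*

**Proof.** *Upper bound.* Let $\varepsilon=ch^2$ with $c>c'>c_2$. If $a<0$, take $c=c'=0$ instead. Use (6) with $P=P_1$ and $f_k=Fv_k$, where $F=c'\beta_2M^2$, and put $y(\tau)=v(t_k+h\tau)$. Applying Lemma 3.1(a) to the components of $My$ gives

$$\begin{aligned}\mathfrak b(y)&:=\int\big(c|My'|^2+y^\top Dy+y^\top Fy(0)\big)-c'\alpha_2\big(|My(1)|^2-|My(0)|^2\big)\\&\ \geqslant\int\big((c-c')|My'|^2+(c'\kappa_2-a)|My|^2\big).\end{aligned}\tag{9}$$

Let $S=\mathfrak b(y)+|\eta_k^s|^2$. By (2) and (9), we have $|\eta-\eta_k|^2=O(h^2S)$, while $\int|r|^2$, $\int|\dot\eta|^2$ and $c\int|y'|^2$ are $O(S)$. For $V=W+hc'\alpha_2|Mv|^2$, inequality (7) therefore yields $J_k-[\![V]\!]\geqslant(h-Rh^2)S$. Since $V$ is positive definite for small $h$, Lemma 3.3 applies.

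*Lower bound.* Let $\varepsilon=ch^2$ with $0<c<c_2$, let $\Gamma=1/h$, and let $\zeta$ be a unit vector with $\zeta^\top CAB\zeta=a$. For $q'=\psi M^{-1}\zeta$ and $f=-hu_k^\top M^{-1}\zeta$, equation (5) becomes

$$h[\![E]\!]=\int(c\psi'^2-a\psi^2+f\psi)+O(h).$$

Use a switching motion with $\psi(0)=\pm1$ and $\psi\in\{\psi(0)\psi_+,\psi(0)\psi_-\}$ on the middle intervals. By the equality cases of Lemma 3.1(a),

$$h[\![E]\!]=\big(f-c\beta_2\psi(0)\big)\int\psi-(a-c\kappa_2)\int\psi^2+O(h).$$

The two choices have means of opposite sign, so one of them makes the first term nonpositive. The end intervals have $\int\psi=0$, so their leading terms depend on neither the control nor $N$. For large $N$ and small $h$, the motion ends with $E<0$.

*Positive real plants.* The positive-real lemma gives an $X\succ0$ with $XB=C^\top$ and $\mathrm{He}(XA)\preceq0$. Hence,

$$J_k-[\![\tfrac12x^\top Xx]\!]\geqslant-u_k^\top\Delta+\varepsilon\int|w|^2\mathrm dt .$$

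Here $\Delta-C_hx_k$ is a bounded linear function of $(u_k,w)$, where $C_h=C\int_0^h\exp(At)\,\mathrm dt$. Given $\varepsilon>0$, take $u_k=-\delta_hC_hx_k$ with $\delta_h>0$ so small that the right side is at least $|u_k|^2$. This gives passivity. The pair $(\exp(Ah),C_h)$ is observable for small $h$, so GES follows from LaSalle's principle. $\square$

### 3.3 Special Case: One-Ports without Damping

For one-ports, Theorem 3.1 leaves the order of $\varepsilon_*(h)$ open only if $d=0$. In this case, we write

$$Z(s)=ms+\frac gs+\frac e{s^2}+O(s^{-3}),\qquad g=C_0B_0,\qquad e=C_0A_0B_0 .$$

Let $\rho(\omega)=\mathrm{Re}\,Z(i\omega)$, $g_0=\lim_{s\to0}sZ(s)$ and $\varphi=C_0A_0\eta$. Whenever

$$\inf_{\omega>0}\big(\Lambda+\omega^2\rho(\omega)\big)>0,\tag{10}$$

we define

$$\hat g(\Lambda)=g_0+\frac2\pi\int_0^\infty\frac\Lambda{\omega^2}\log\Big(1+\frac{\omega^2\rho(\omega)}\Lambda\Big)\mathrm d\omega.\tag{11}$$

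This function increases with $\Lambda$, strictly unless $\rho\equiv0$. Its limit is $g_0+\frac2\pi\int_0^\infty\rho\,\mathrm d\omega=g$. The next lemma interprets it by means of a classical Bode-type integral, of the kind that also appears in minimum-entropy control (Mustafa & Glover 1990).

**Lemma 3.4.** *Let $\mu=\Lambda-e$. The transfer function $H$ of the system*

$$\dot\eta=A_0(\eta+B_0\nu),\quad\text{with input }\nu\text{ and output }\mu\nu-\varphi,\tag{12}$$

*is stable and satisfies $\mathrm{Re}\,H(i\omega)=\Lambda+\omega^2\rho(\omega)$. If (10) holds, there are $P_\Lambda=\mathrm{diag}(0,P_s)\succeq0$ and $K$, with $A_s+A_sB_sK$ Hurwitz, such that*

$$\mu\nu^2-\varphi\nu-\eta^\top P_\Lambda A_0(\eta+B_0\nu)=\mu(\nu-K\eta^s)^2\tag{13}$$

*for all $\eta$ and $\nu$. Furthermore, $g-B_0^\top P_\Lambda B_0=\hat g(\Lambda)$.*

**Proof.** The poles of $H$ are eigenvalues of $A_s$, and expanding the resolvent gives $H(s)=\Lambda+gs-s^2(Z(s)-ms)$. This proves the first claim, and shows that $H(0)=\Lambda$ and $H'(0)=g-g_0$.

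For a system with a Hurwitz state matrix and $\inf_\omega\mathrm{Re}\,H(i\omega)>0$, the positive-real Riccati equation has a stabilizing solution (Zhou et al. 1996, Ch. 13). For the second block of (12), this is the identity (13). Taking $\nu=0$ shows that $P_s\succeq0$.

Let $\xi(s)=(sI-A_s)^{-1}A_sB_s$ and $Y(s)=\sqrt\mu\,(1-K\xi(s))$. The identity (13) and its Hermitian extension give

$$H(s)-s\,\xi(s)^\top P_s\xi(s)=Y(s)^2,\qquad|Y(i\omega)|^2=\mathrm{Re}\,H(i\omega).$$

Since $\xi(0)=-B_s$, differentiation at $s=0$ yields

$$g-g_0-B_0^\top P_\Lambda B_0=2\Lambda\,Y'(0)/Y(0).$$

All poles and zeros of $Y$ have negative real parts. We apply $\int_0^\infty\omega^{-2}\log(1+\omega^2/\lambda^2)\,\mathrm d\omega=\pi/\lambda$, valid for $\mathrm{Re}\,\lambda>0$, to each of its factors. This gives

$$\frac{Y'(0)}{Y(0)}=\frac1\pi\int_0^\infty\omega^{-2}\log\Big|\frac{Y(i\omega)}{Y(0)}\Big|^2\mathrm d\omega,$$

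which proves the last claim. $\square$

For $c>\max(0,e/\pi^4)$, let

$$\Lambda_4(c)=\Big(\sum_{n\in\mathbb Z\setminus\{0\}}\frac1{c(2\pi n)^4-e}\Big)^{-1}.$$

This function is strictly increasing and unbounded. We call such a $c$ *admissible* if $\Lambda=\Lambda_4(c)$ satisfies (10) and $\hat g(\Lambda)>0$. If $g>0$, the admissible values form a half-line, and we denote its infimum by $c_4$.

**Theorem 3.2.** *Consider a one-port (1) that satisfies Assumption 2.1 and has $d=0$.*

*(a) If $g<0$, then $\displaystyle\lim_{h\to0}\frac{\varepsilon_*(h)}{h^3}=\frac{|g|}{\kappa_3m^2}$.*

*(b) If $g=0$, then $\displaystyle\lim_{h\to0}\frac{\varepsilon_*(h)}{h^{7/2}}=\frac{\sigma}{\sqrt{1440\kappa_3}\,m^2}$, where $\sigma=\|sZ(s)-ms^2\|_{\mathcal H_2}$.*

*(c) If $g>0$, then $\displaystyle\lim_{h\to0}\frac{\varepsilon_*(h)}{h^4}=\frac{c_4}{m^2}$.*

*In each case, the limit is zero if and only if $G$ is positive real.*

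The fractional exponent has a simple interpretation. The held force does no work on motions with $\Delta=0$, but such motions can extract energy from the zero dynamics. This energy acts as a negative stiffness of order $h^4/\varepsilon$, for which (a) demands that $\varepsilon$ be of order $h^3\cdot h^4/\varepsilon$.

**Proof.** Replacing $(v,\varepsilon,Z)$ by $(mv,m\varepsilon,Z/m)$ preserves passivity, and $g$, $\sigma$ and $c_4$ are homogeneous of degree one in $Z$. We may therefore take $m=1$. Throughout, $\Gamma=1$.

*Expansions.* For a symmetric block diagonal $P$, let $L$ and $f_k$ be related to $u_k$ by (6). With $\tilde\eta=\eta_k+B_0q$, define

$$\Psi=\gamma\int q''^2+f_k\Delta+\tfrac12(g-B_0^\top PB_0)\Delta^2+h\int\big((\Delta-q)LA_0\tilde\eta-\tilde\eta^\top PA_0\tilde\eta\big).\tag{14}$$

From (4), we obtain

$$\int vr\,\mathrm dt=f_k\Delta+\tfrac12LB_0\Delta^2+h\int(\Delta-q)LA_0\eta,\qquad|\eta-\tilde\eta|\leqslant Rh\big(\|q\|+|\eta_k^s|\big).$$

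Let $\gamma$ and $P$ be bounded as $h\to0$. The last term of (7) equals $2\gamma h^2\int\big(q''r-q'B_0^\top P(B_0q'+hA_0\eta)\big)$, and $\eta^\top PA_0\eta$ depends only on $\eta^s$. Hence, (7) gives

$$J_k-[\![W]\!]\geqslant\Psi-Rh^2\big(\|q\|^2+|\eta_k^s|^2+f_k^2\big).\tag{15}$$

For any controller, and for bounded $\|q\|$, $\eta_k$ and $u_k$, equation (5) similarly gives

$$[\![E-\tfrac12\eta^\top P\eta]\!]=\Psi+O(h^2).\tag{16}$$

If also $\Delta=0$, then (16) with $P=0$ and (4) reduce to

$$[\![E]\!]=\gamma\int q''^2-he\int q^2-h\varphi_k\int q+O(h^2),\qquad[\![\eta]\!]=hA_0\Big(\eta_k+B_0\int q\Big)+O(h^2).\tag{17}$$

*Upper bound in (a).* Let $\gamma=c>c'>|g|/\kappa_3$ and $f_k=c'\beta_3p_k$. Take $P=\delta_1P_1$, with $\delta_1>0$ so small that $B_0^\top PB_0-g<c'\kappa_3$. Since $\int q''^2+\Delta^2\geqslant\delta\|q\|^2$, Lemma 3.1(b) yields

$$\Psi+2\sqrt3c'[\![p^2]\!]\geqslant\delta\|q\|^2+h\big(\delta_1|\eta_k^s|^2-R|\eta_k^s|\|q\|-R\|q\|^2\big).$$

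By (15), the form $V=W-2\sqrt3c'p^2$ satisfies (8) for small $h$. It is positive definite for small $h$, because $p=hv$.

*Lower bound in (a).* Use a switching motion with $p_k=\pm1$ and $q\in\{p_kq_+,p_kq_-\}$ on the middle intervals. By the equality cases of Lemma 3.1(b),

$$\Psi=(f_k-\gamma\beta_3p_k)\Delta+\tfrac12\big(\gamma\kappa_3+g-B_0^\top PB_0\big)\Delta^2+O(h).\tag{18}$$

One of the two choices makes the first term nonpositive. Each end interval has $\Psi=4\gamma+O(h)$. For $P=0$, a fixed $\gamma\in(0,|g|/\kappa_3)$ and large $N$, equation (16) shows that the motion ends with $E<0$.

*Upper bound in (b).* Define the block diagonal Gramians $X_T$ by

$$\eta^\top X_T\eta=\int_0^T\big(C_0A_0\exp(A_0t)\eta\big)^2\mathrm dt,$$

so that $B_0^\top X_\infty B_0=\sigma^2$. Let $\gamma=ch^{1/2}$ and $\gamma'=c'h^{1/2}$, with $c>c'>\sigma/\sqrt{1440\kappa_3}$. Take

$$P=h^{1/2}\Big(\frac{X_\infty}{1440c'}+\delta_1P_1\Big),\qquad f_k=\gamma'\beta_3p_k-\tfrac12h\varphi_k,$$

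with $\delta_1>0$ so small that $B_0^\top PB_0<\kappa_3\gamma'$. Since $\int(\Delta-q)=\Delta/2+[\![p]\!]/12-b$, the last term of (14) is

$$h\varphi_k\Big(\frac\Delta2+\frac{[\![p]\!]}{12}-b\Big)+h^{3/2}\Big(\frac{\varphi_k^2}{2880c'}+\delta_1|\eta_k^s|^2\Big)+O\big(h\|q\|^2+h^{3/2}\|q\||\eta_k^s|\big).$$

The term $h\varphi_k\Delta/2$ is cancelled by the second term of $f_k$. Lemma 3.1(b) supplies $720\gamma'b^2$, and

$$720\gamma'b^2-h\varphi_kb+h^{3/2}\varphi_k^2/(2880c')$$

is a perfect square. Furthermore, $\varphi_k[\![p]\!]=[\![\varphi p]\!]+O(\|q\|^2+h\|q\||\eta_k^s|)$. For $V=W-2\sqrt3\gamma'p^2+h\varphi p/12$ and small $h$, inequality (15) thus gives

$$J_k-[\![V]\!]\geqslant\delta\big(h^{1/2}\|q\|^2+h^{3/2}|\eta_k^s|^2\big).$$

Finally, $V=\frac12v^2+\frac12\eta^\top P\eta+O(h^2|x|^2)$ is positive definite, so Lemma 3.3 applies.

*Lower bound in (b).* Let $\gamma=ch^{1/2}$ with $0<c<\sigma/\sqrt{1440\kappa_3}$. Choose $T$ with $B_0^\top X_TB_0>1440\kappa_3c^2$, and let $P=h^{1/2}X_T/(1440c)$. By (18), each middle interval of the switching motion contributes at most $-\delta\gamma$ to (16). For large $N$, this motion therefore ends in a bounded state $\eta_*$ with

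$$E\leqslant\tfrac12\eta_*^\top P\eta_*-\gamma .$$

Continue for $\lfloor T/h\rfloor$ intervals with $q=h^{1/2}\varphi_k\chi/(1440c)$, where $\chi=30\tau^2(1-\tau)^2$. By (17), the state follows $\exp(A_0t)\eta_*$ up to $O(h^{1/2})$, and

$$[\![E]\!]=-h^{3/2}\varphi_k^2/(2880c)+O(h^2).$$

These increments sum to $-\frac12\eta_*^\top P\eta_*+O(h)$. The motion ends with $v=0$ and $E\leqslant-\gamma+O(h)<0$.

*Preparation for (c).* Let $\gamma=ch$ and $\mathfrak a(q)=\int(cq''^2-eq^2)$. Suppose that $c\pi^4>e$, and put $\Lambda=\Lambda_4(c)$ and $\mu=\Lambda-e$. The form $\mathfrak a$ is coercive on $\{q\in H^2:q(0)=q(1)=0\}$, because $\int q''^2\geqslant\pi^4\int q^2$ there.

The subspace $[\![p]\!]=0$ of this space consists of periodic $H^2$ functions. Their nonconstant Fourier coefficients sum to $-\int q$, so the Cauchy–Schwarz inequality gives $\mathfrak a(q)\geqslant\mu(\int q)^2$ on this subspace. Equality holds for

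$$q_c(\tau)=1-\Lambda\sum_{n\ne0}\frac{\cos2\pi n\tau}{c(2\pi n)^4-e},$$

which has mean one and vanishes with its derivative at both ends.

For any $q$ with $\Delta=0$, let $\nu$ be the mean of its $\mathfrak a$-orthogonal projection onto this subspace. Since the subspace has codimension one, there is a constant $\alpha$ such that

$$\int q=\nu+\alpha[\![p]\!],\qquad\mathfrak a(q)\geqslant\mu\nu^2.\tag{19}$$

*Upper bound in (c).* Let $c>c'>c_4$, $\Lambda'=\Lambda_4(c')$ and $\mu'=\Lambda'-e\in(0,\mu)$. Take $f_k=0$ and $P=P_{\Lambda'}+\delta_1P_1$. By Lemma 3.4, $g-B_0^\top PB_0>0$ for small $\delta_1>0$. We have

$$\Psi=\tfrac12(g-B_0^\top PB_0)\Delta^2+h\Theta,$$

where $\Theta$ is a bounded quadratic form in $(q,\eta_k^s)$ that does not depend on $h$. For $\Delta=0$, it equals

$$\Theta=\mathfrak a(q)-\varphi_k\int q-\eta_k^\top PA_0\Big(\eta_k+B_0\int q\Big).$$

Let $\ell=-\alpha(\varphi+\eta^\top PA_0B_0)$, which is linear in $\eta^s$. For $\Delta=0$ and small $\delta_1$, (13) and (19) give

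$$\Theta-\ell_k[\![p]\!]\geqslant\mathfrak a(q)-\mu'\nu^2+\delta_1\big(|\eta_k^s|^2-R|\eta_k^s||\nu|\big)\geqslant\delta\big(\|q\|^2+|\eta_k^s|^2\big).$$

For general $q$, we apply this to $q-\Delta\tau$ and obtain the same final bound, with a smaller $\delta$ and an extra term $-R\Delta^2$. Moreover, $|[\![\ell]\!]|\leqslant R(|\Delta|+h\|q\|+h|\eta_k^s|)$. For small $h$, the positive definite form $V=W+h\ell p$ therefore satisfies

$$J_k-[\![V]\!]\geqslant\delta\Delta^2+\delta h\big(\|q\|^2+|\eta_k^s|^2\big),$$

and Lemma 3.3 applies.

*Lower bound in (c).* By monotonicity, all but at most three values $c\in(0,c_4)$ fall under one of the following cases. It suffices to treat these.

1. Suppose that $c\pi^4<e$. Use a switching motion with $p_k=\pm1$ and $q=p_k\sin(\pi\tau)/\pi$ on the middle intervals. By (17), $\eta_k=O(h)$ and $[\![E]\!]=h\mathfrak a(q)+O(h^2)$. Since $\mathfrak a(\sin\pi\tau)<0$, the motion ends with $E<0$ for large $N$.

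2. Suppose that $c\pi^4>e$ and $\Lambda+\omega^2\rho(\omega)<0$ for some $\omega$. Take $q=\nu(t_k)q_c$ for $\lfloor T/h\rfloor$ intervals, with a smooth function $\nu$. Then (17) is an Euler scheme for (12), and the total increment of $E$ converges to
$$\int_0^T(\mu\nu^2-\varphi\nu)\,\mathrm dt.\tag{20}$$
By Lemma 3.4, this is negative for $\nu=\cos\omega t$ and large $T$.

3. Suppose that $c\pi^4>e$, that (10) holds and that $\hat g(\Lambda)<0$. Start with a cubic that has $q'(0)=q'(1)=0$ and $\Delta=\pm1$, with the sign chosen such that $u_0\Delta\geqslant0$. Then $E_1\leqslant g/2+O(h)$ and $\eta_1=\pm B_0+O(h)$. Continue as in case 2, with the input that $\nu=K\eta^s$ generates in (12) from $\pm B_0$. By (13), the integral (20) tends to $-\frac12B_0^\top P_\Lambda B_0$ as $T\to\infty$. Since $g-B_0^\top P_\Lambda B_0=\hat g(\Lambda)<0$, the motion ends with $E<0$ for large $T$ and small $h$.

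*Vanishing of the limits.* If $G$ is positive real, the limits are zero by Theorem 3.1. Conversely, the limit in (a) is never zero, and $\sigma=0$ means that $Z=ms$. If $c_4=0$, then $e\leqslant0$ and $\Lambda_4(c)\to0$ as $c\to0$. Condition (10) then gives $\rho\geqslant0$, and dominated convergence in (11) gives $g_0\geqslant0$. Hence, $Z$ and $G$ are positive real. $\square$

### 3.4 Output Feedback

The controllers above use the state $\eta$. If only $v_k$ is measured, a motion can be hidden by letting it vanish at the sampling instants. For $c>c_2$, the matrices $N_n=c(2\pi n)^2M^2+\mathrm{He}\,D$, with $n\neq0$, are positive definite. We define

$$\Lambda_2(c)=\Big(\sum_{n\ne0}N_n^{-1}\Big)^{-1},\qquad c_{\rm o}=\inf\big\{c>c_2:\ \Lambda_2(c)+\mathrm{He}\,Z(i\omega)\succ0\ \text{ for all }\omega\in\mathbb R\big\}.$$

**Theorem 3.3.** *Consider (1) under Assumption 2.1, and assume that $A_0$ is Hurwitz. Then $\lim_{h\to0}\varepsilon_{\rm o}(h)/h^2=c_{\rm o}$. Moreover, $c_{\rm o}=0$ if and only if $G$ is positive real.*

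**Proof.** Let $\varepsilon=ch^2$ with $c>c_2$, let $\Lambda=\Lambda_2(c)$, and put $y(\tau)=v(t_k+h\tau)$. By (4) and (5),

$$\begin{aligned}[\![E]\!]&=h\int\big(c|My'|^2+y^\top(Dy+C_0\eta_k-u_k)\big)+O(h^2)\big(\|y\|_1^2+|\eta_k|^2+|u_k|^2\big),\\ [\![\eta]\!]&=h\Big(A_0\eta_k+B_0\int y\Big)+O(h^2)\big(\|y\|_1+|\eta_k|\big).\end{aligned}\tag{21}$$

If $y$ is periodic, with mean $\nu$ and $y(0)=y(1)=\nu_0$, a Fourier expansion gives

$$\int\big(c|My'|^2+y^\top Dy\big)\geqslant\nu^\top D\nu+(\nu_0-\nu)^\top\Lambda(\nu_0-\nu).\tag{22}$$

Equality holds when the nonconstant coefficients are $N_n^{-1}\Lambda(\nu_0-\nu)$.

*Lower bound.* By Theorem 3.1, we only need to treat $c_2<c<c_{\rm o}$. Since $\Lambda_2$ is strictly increasing, $\Lambda+\mathrm{He}\,Z(i\omega)$ then has a negative eigenvalue for some $\omega$. On each interval, take the minimizer in (22) with $\nu_0=0$ and $\nu=\nu(t_k)$. All samples vanish, so $u=0$. By (21), the supply over $\lfloor T/h\rfloor$ intervals converges to

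$$\int_0^T\nu^\top\big((\Lambda+D)\nu+C_0\eta\big)\mathrm dt,\qquad\dot\eta=A_0\eta+B_0\nu .$$

This is negative for a suitable sinusoid $\nu$ and large $T$.

*Upper bound.* Let $c>c_{\rm o}$, and take $F$ and the coercive form $\mathfrak b$ from (9), with $c_2<c'<c$. We use the controller

$$u_k=-Fv_k-\zeta_k,\qquad\zeta_{k+1}=\zeta_k+h\Omega\big((2\Lambda-F)v_k-\zeta_k\big),$$

with $\Omega>0$. For $\xi=(\eta,\zeta)$, we have $[\![\xi]\!]=h(\mathcal A\xi_k+\mathcal By)+O(h^2)(\|y\|_1+|\xi_k|)$. Here $\mathcal A=\mathrm{diag}(A_0,-\Omega I)$, and $\mathcal By$ is linear in $(\int y,y(0))$.

By (22), the minimum of $\mathfrak b$ over periodic $y$ with given $(\nu,\nu_0)$ is the positive definite form

$$\mathfrak b_0=\nu^\top(\Lambda+D)\nu+\nu^\top(F-2\Lambda)\nu_0+\nu_0^\top\Lambda\nu_0 .$$

Along the frequency response of $\dot\xi=\mathcal A\xi+\mathcal By$, the form $\mathfrak b_0+\nu^\top(C_0\eta+\zeta)$ becomes

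$$\nu^*\big(\Lambda+\mathrm{He}\,Z(i\omega)\big)\nu+\mathrm{Re}\Big(\frac{i\omega}{i\omega+\Omega}\,\nu^*(F-2\Lambda)\nu_0\Big)+\nu_0^*\Lambda\nu_0 .$$

For large $|\omega|$, this is positive definite uniformly in $\Omega$, because $\mathrm{He}\,Z(i\omega)\to\mathrm{He}\,D$ and the fraction has modulus at most one. On the remaining compact frequency range, it is positive definite for large $\Omega$.

For a Hurwitz state matrix, the Kalman–Yakubovich–Popov lemma (Rantzer 1996) states that such a strict frequency inequality is equivalent to a strict dissipation inequality with a quadratic storage function. Together with the coercivity of $\mathfrak b$, it gives a symmetric $\mathcal P$ for which

$$\Theta(y,\xi)=\mathfrak b(y)+(C_0\eta+\zeta)^\top\int y-\xi^\top\mathcal P(\mathcal A\xi+\mathcal By)$$

is coercive in $(y,\xi)$ for periodic $y$. Taking $y=0$ shows that $\mathcal P\succ0$.

Now split any $y\in H^1$ as $y^\circ+y^\perp$, where $y^\circ$ is its $\mathfrak b$-orthogonal projection onto the periodic functions. Then $y^\perp$ is linear in $[\![v]\!]$, so that for some matrix $Q$,

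$$\Theta(y,\xi_k)=\Theta(y^\circ,\xi_k)+\mathfrak b(y^\perp)+\xi_k^\top Q[\![v]\!].$$

Let $V=\frac12v^\top Mv+\frac12\xi^\top\mathcal P\xi+hc'\alpha_2|Mv|^2+h\xi^\top Qv$. For small $h$, it is positive definite, and (21) gives $J_k-[\![V]\!]\geqslant\delta h(\|y\|_1^2+|\xi_k|^2)$. This proves passivity and GES.

Finally, if $G$ is positive real, then $\mathrm{He}\,Z(i\omega)\succeq0$ and $a\leqslant0$, so $c_{\rm o}=0$. Conversely, $c_{\rm o}=0$ implies $\mathrm{He}\,D\succeq0$, and then $\Lambda_2(c)\to0$ as $c\to0$. Hence $\mathrm{He}\,Z(i\omega)\succeq0$, and $G$ is positive real. $\square$

## 4 Applications

In this section, we will apply the results to a haptic device, to a family of plants that shows all five behaviours, and to the choice of the hold device.

### 4.1 Application to a Haptic Device

Consider a mass $m$ with friction $d\geqslant0$ and a destabilizing stiffness $k_0>0$, such as an upright handle under gravity. Its impedance is $Z=ms+d-k_0/s$. If $d>0$, no feedthrough is needed under fast sampling, in agreement with Colgate & Schenkel (1997). If $d=0$, then for small $h$ no causal controller achieves passivity without feedthrough, and

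$$\varepsilon_*(h)\sim\frac{4+3\sqrt3}{132}\,\frac{k_0h^3}{m^2}.$$

For $m=1$ kg, $k_0=10^3$ N/m and $h=1$ ms, this leading term is about $7\cdot10^{-8}$ m/(Ns). A very small regularization can thus make an infeasible passivation problem feasible.

### 4.2 Application to a Family of Plants

Consider $Z(s)=s+d+g/s+1/(s+1)^2$, for which $e=1$ and $g_0=g$. Theorems 3.1 and 3.2 give the following leading terms, with rounded coefficients. None of the five plants is passive.

| $(d,g)$ | $(1,-1)$ | $(-1,0)$ | $(0,-1)$ | $(0,0)$ | $(0,1)$ |
|---|---|---|---|---|---|
| $\varepsilon_*(h)$ | $0$ | $0.181\,h^2$ | $0.0697\,h^3$ | $0.00348\,h^{7/2}$ | $h^4/\pi^4$ |

The fourth entry uses $\sigma=\|s/(s+1)^2\|_{\mathcal H_2}=1/2$. For the fifth, every $c>\pi^{-4}$ has $\Lambda_4(c)>1$, and

$$1+\omega^2\rho(\omega)=\frac{1+3\omega^2}{(1+\omega^2)^2}>0 .$$

Hence, (10) holds and $\hat g(\Lambda_4(c))\geqslant2\sqrt3-3>0$, so that $c_4=\pi^{-4}$.

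For $(d,g)=(0,0)$, we have $\Lambda_2(c)=12c$ and $\min\rho=-1/8$, so Theorem 3.3 gives $\varepsilon_{\rm o}(h)\sim h^2/96$. Measuring the state therefore improves the exponent from $2$ to $7/2$, although in continuous time the output feedback $u=-v$ already passivates this plant.

### 4.3 Application to the Choice of Hold

Let $a>0$, and replace the ZOH by any causal hold device. Starting from rest, the control on the first interval does not depend on $w$. With $\zeta$ as in the proof of Theorem 3.1, take the input that produces $Mv=\zeta\sin(\pi t/h)$ on $[0,h]$ when $u=0$. For $\varepsilon=ch^2$, its supply is $h(c\pi^2-a)/2+O(h^2)$. When this input is scaled up, this quadratic term dominates the contribution of the control.

Every hold therefore needs $\varepsilon\geqslant(a/\pi^2-o(1))h^2$. For these plants, a higher-order hold cannot improve the exponent, and it can improve the constant by at most the factor $\pi^2/\kappa_2\approx1.79$.

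## 5 Conclusion

In this paper, we have determined the least feedthrough that fast ZOH control at the port needs in order to passivate a plant satisfying Assumption 2.1. For one-ports under state feedback, it vanishes for small $h$ or has one of the exponents $2$, $3$, $7/2$ and $4$, with explicit constants that no causal controller can improve. For multiports, we have found the coefficient of $h^2$. If all zeros are stable, linear feedback from the sampled port output needs a feedthrough of order $h^2$ for every plant that is not already passive. The results do not cover nonzero imaginary zeros, controls that act away from the port, or the exact order under state feedback for multiports with $a=0$.
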